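\documentclass[12pt, reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm, right=2.5cm, top=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bn}{\mathbf{n}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\core}{\operatorname{core}}

\title[Updating rules that act on lower probabilities]{Which Updating Rules Act on Lower Probabilities? A Characterization of the Imprecise Dirichlet Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when an agent who updates a set of priors element by element can keep track of its lower probability alone. The state space is at most countable and has at least three points. We consider coherent mechanical rules, which extend each strictly positive prior to a joint law for repeated trials that has this prior as its marginals and excludes no finite sequence of outcomes. We require that, whichever trials are observed, the updated lower probability depend only on the initial one. If states are observed exactly, this holds if and only if the trials split into independent groups, each following a Dirichlet model whose prior sample size does not depend on the prior. Neither exchangeability nor Jeffrey's rule is assumed. If two states cannot be told apart, the requirement holds if and only if the rule never learns. We also solve the corresponding problem for lower previsions, for exchangeable rules of dynamic probability kinematics with at least three observable values.
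\end{abstract}

\maketitle
\thispagestyle{empty}

\section{Introduction}\label{intro}
A summary of an opinion is most useful when it is enough to determine the next opinion. The goal of this paper is to find all the coherent and mechanical ways of learning from repeated trials for which a lower probability is a summary of this kind.

The question comes from the dynamic imprecise probability kinematics (DIPK) of Caprio and Gong \cite{cg}. Their procedure is built on two ideas. Updating should be mechanical, so that an agent supplies initial beliefs about a single trial and a fixed rule does the rest. Beliefs should also be described at all times by a lower probability. We show that, for coherent rules on three or more states, these two ideas leave essentially one way to learn. It is the rule behind Walley's imprecise Dirichlet model (IDM) \cite{walley96}.

\subsection{Lower probabilities}
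An agent who faces ambiguity specifies a set $\mathcal P$ of probability measures on a state space $\Omega$. Its lower probability is $\underline P(A)=\inf_{P\in\mathcal P}P(A)$. Many sets have the same lower probability, and DIPK begins by passing to the largest one, the core. This changes no lower probability at the outset, but it may change those computed later.

\begin{example}\label{ex:soccer}
Let $\Omega=\{W,D,L\}$ list the results of a soccer match, and suppose that the records only say whether $E=\{W,D\}$ occurred, as in \cite{cg}. Consider the priors
$$P_1=(0.2,0.2,0.6),\qquad P_2=(0.4,0.4,0.2),\qquad R=(0.2,0.4,0.4).$$
The sets $\{P_1,P_2\}$ and $\{P_1,P_2,R\}$ have the same lower probability. After one occurrence of $E$, let each prior $P$ be updated by Jeffrey's rule, with new probability $(P(E)+1)/2$ for $E$. The three updated probabilities of $W$ are $0.35$, $0.45$ and $4/15$. The lower probability of a win is now $0.35$ for the first set and $4/15$ for the second. \hfill$\triangle$
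\end{example}

We say that a rule \emph{acts on lower probabilities} if such a disagreement never arises.

\subsection{Dirichlet updating}
One rule with this property is well known. If the states $x_1,\ldots,x_n$ of $n$ trials are observed, replace each prior $P$ by
\begin{equation}\label{eq:dir}
\frac{sP+\sum_{j=1}^n\delta_{x_j}}{s+n},
\end{equation}
where $s>0$ is a fixed prior sample size. This is the predictive distribution under a Dirichlet prior with mean $P$. Applied to all priors at once, it gives the IDM.

Our main result, Theorem \ref{thm:main}, is a converse. Let $\Omega$ be at most countable, with at least three points. Take any rule that attaches to each strictly positive prior $P$ a joint law for the trials, with marginals $P$ and with positive probability for every finite sequence of states. Suppose that it acts on lower probabilities, whichever trials are observed. If states are observed exactly, then the trials fall into independent groups, and \eqref{eq:dir} holds in each group. If even two states produce the same observation, the rule never changes the prior. So the failure in Example \ref{ex:soccer} is shared by every coherent mechanical rule that learns.

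The theorem assumes no symmetry between trials or between states, no form for the update, and no continuity in the prior. Exchangeability within groups, Jeffrey's rule, and linearity in the observed frequencies are among its conclusions.

Caprio and Gong also propose to extend DIPK to lower previsions, which carry more information than lower probabilities. Theorem \ref{thm:prev} determines how much freedom this gives, for coherent exchangeable rules that use Jeffrey's rule on the partition induced by the data, when there are at least three observable values. The rule must still be of Dirichlet type. The only new possibility is that $1/s$ is the expectation of a fixed function under the prior. Learning is impossible as soon as two observable values each leave the state undetermined.

\subsection{Structure of the paper}
Section \ref{literature} compares our results with earlier work, and Section \ref{rules} defines the rules we study. Sections \ref{lowprob} and \ref{lowprev} state the classifications for lower probabilities and lower previsions. Section \ref{behavior} describes how the updated sets behave. Section \ref{examples} gives examples that show the role of the assumptions, and Section \ref{concl} concludes. All proofs are in Appendix \ref{proofs}.

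\section{Related literature}\label{literature}
The classical characterization of \eqref{eq:dir} is due to Johnson \cite{johnson} and was completed by Zabell \cite{zabell}. It assumes exchangeability, at least three categories, and the sufficientness postulate: the predictive probability of a category depends on the data only through its count and the sample size. Diaconis and Ylvisaker \cite{dy} and Lo \cite{lo} characterize conjugate and Dirichlet priors by linearity of the prediction. Hansen and Pitman \cite{hp} treat exchangeable rules in which new values come from a fixed diffuse measure, and Sariev and Savov \cite{ss} give sufficientness postulates for measure-valued P\'olya sequences. These results fix one exchangeable law and restrict how its predictions depend on the data. We place no such restriction, and ask instead how predictions depend on the prior.

Walley \cite{walley96} motivated the IDM by its invariance under changes of the set of categories. De Cooman, Miranda and Quaeghebeur \cite{cmq} formalized this property for exchangeable predictions and asked how far it singles out the IDM. De Cooman, De Bock and Diniz \cite{cbd} showed that infinitely many inference systems have it, even together with a further property called specificity. Our characterization uses a different principle and a single state space. Conjugate models with a general set of prior means are studied in \cite{qc}, and Walter and Augustin \cite{wa} let the prior sample size vary as well.

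It is known that lower probabilities do not in general determine conditional lower probabilities \cite{walley91,walley00}, and that information can be lost by passing to lower envelopes after conditioning \cite{jaffray}. Grove and Halpern \cite{gh} study postulates for updating a set of probabilities on an event, and Gong and Meng \cite{gm} compare the main conditioning rules. In these works the joint model is given. Here it is the unknown. Piatti, Zaffalon, Trojani and Hutter \cite{piatti} prove limits to learning from imperfect observations under prior near-ignorance. Our impossibility statements concern the rule itself, and apply to its action on every prior.

The nearest analogue of our requirement is in opinion pooling. McConway \cite{mcconway} showed that, on three or more states, a pool in which the probability of each event depends only on the individual probabilities of that same event is linear; see also \cite{aw}. Our requirement allows the updated lower probability of an event to depend on the initial lower probabilities of all events. Finally, Lemma \ref{lem:three} below is a version, without smoothness, of the classical fact that a triply ruled surface is planar \cite{ft}.

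\section{Coherent mechanical rules}\label{rules}
Throughout, $\Omega$ is at most countable and $\#\Omega\geq3$. Let $\Delta^+$ be the set of probability measures on $\Omega$ that give positive mass to every point, with the total variation metric $d_{TV}$. We call its elements \emph{priors}. Let $X:\Omega\to\mathcal X$ be onto, and call $E_x=X^{-1}(x)$ the \emph{cell} of $x$. When $X$ is injective, we identify $\mathcal X$ with $\Omega$.

Trials are indexed by a finite or countable set $I$ with $\#I\geq2$. Trial $i$ has a state $\omega_i$, of which the agent can observe $X(\omega_i)$.

\begin{definition}\label{def:rule}
A \emph{coherent mechanical rule} assigns to each $P\in\Delta^+$ a probability measure $\mathbb P_P$ on $\Omega^I$ such that
\begin{itemize}
\item[(i)] every $\omega_i$ has law $P$;
\item[(ii)] every assignment of states to finitely many trials has positive probability.
\end{itemize}
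For a finite $J\subset I$, data $x_J=(x_j)_{j\in J}\in\mathcal X^J$, and $i\notin J$, the corresponding \emph{update} is the map $U_{i\mid x_J}:\Delta^+\to\Delta^+$ given by
$$U_{i\mid x_J}(P)(A)=\mathbb P_P\big(\omega_i\in A\mid X(\omega_j)=x_j\text{ for all }j\in J\big).$$
\end{definition}

The rule is mechanical because the prior determines every update. It is coherent because the updates are conditional probabilities of one joint law. Condition (ii) keeps the agent from ruling out any state after finitely many observations. Nothing is assumed about the map $P\mapsto\mathbb P_P$.

A rule is \emph{exchangeable} if each $\mathbb P_P$ is invariant under finite permutations of $I$. The data $x_J$ induce a partition of $\Omega$, made of the observed cells and the rest of $\Omega$. A rule is \emph{kinematic} if $U_{i\mid x_J}(P)$ and $P$ always have the same conditional law on each nonempty element of this partition. This is Jeffrey's condition \cite{dz} for the partition used in \cite{cg}, with the new probabilities of its elements left free.

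\begin{remark}
The particular probabilities chosen in \cite{cg} need not give a coherent rule. With two cells and one observation, they move the probability of a cell $E$ to $\beta P(E)+(1-\beta)/2$, whatever is observed. This violates the law of total probability unless $\beta=1$ or $P(E)=1/2$. Our results concern all coherent choices.
\end{remark}

\section{Working with lower probabilities}\label{lowprob}
The \emph{core} of a lower probability $\underline P$ is the set $\core(\underline P)$ of probability measures that dominate it on every event. A nonempty set $\mathcal P\subset\Delta^+$ is updated to its image $U(\mathcal P)$ under an update $U$.

\begin{definition}\label{def:acts}
A rule \emph{acts on lower probabilities} if, whenever two nonempty sets $\mathcal P,\mathcal P'\subset\Delta^+$ have the same lower probability, so do $U(\mathcal P)$ and $U(\mathcal P')$, for every update $U$ of the rule.
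\end{definition}

Equivalently, adding to $\mathcal P$ the priors in its core has no effect on any later lower probability.

\begin{theorem}\label{thm:main}
Let $\Omega$ be at most countable with $\#\Omega\geq3$, and consider a coherent mechanical rule.
\begin{itemize}
\item[(a)] Suppose that $X$ is injective. The rule acts on lower probabilities if and only if there are a partition of $I$ into groups $G$ and numbers $s_G\in(0,\infty)$, none of which depend on the prior, such that
\begin{equation}\label{eq:main}
U_{i\mid x_J}(P)=\frac{s_GP+\sum_{j\in J\cap G}\delta_{x_j}}{s_G+\#(J\cap G)}
\end{equation}
for all priors $P$, all groups $G$, all data $x_J$ and all $i\in G\setminus J$.
\item[(b)] Suppose that $X$ is not injective. The rule acts on lower probabilities if and only if $U_{i\mid x_J}(P)=P$ for all $P$, $x_J$ and $i\notin J$.
\end{itemize}
\end{theorem}

Formula \eqref{eq:main} determines $\mathbb P_P$. The groups are independent, and each is a P\'olya sequence with parameter $s_GP$ \cite{bm}. The rule that never learns corresponds to groups with one element. A weak form of relevance between trials leaves only one group.

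\begin{corollary}\label{cor:idm}
Let $X$ be injective, and let a coherent mechanical rule act on lower probabilities. Suppose that any two trials are dependent under at least one prior. Then the rule is exchangeable and kinematic, and its updates are given by \eqref{eq:dir} for a single $s\in(0,\infty)$. For $\mathcal P=\Delta^+$, the updated lower and upper probabilities of an event $\emptyset\neq A\subsetneq\Omega$ that occurred $n_A$ times in $n$ trials are those of the IDM,
$$\frac{n_A}{n+s}\qquad\text{and}\qquad\frac{n_A+s}{n+s}.$$
\end{corollary}

The proof of Theorem \ref{thm:main}(a) compares the two orders in which a pair of trials can be observed. By Bayes' rule, this fixes the ratio of two updated probabilities as a function of the prior. Definition \ref{def:acts} restricts the directions in which each of them can be constant. The two facts together force the updates to be affine, and the group structure then follows from an identity among three trials.

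\section{Working with lower previsions}\label{lowprev}
The \emph{lower prevision} of $\mathcal P$ is the map $f\mapsto\inf_{P\in\mathcal P}\mathbb E_P(f)$ on bounded functions $f:\Omega\to\mathbb R$ \cite{walley91}. A rule \emph{acts on lower previsions} if Definition \ref{def:acts} holds with lower previsions in place of lower probabilities. Two sets have the same lower prevision exactly when they have the same closed convex hull. So this is the condition under which elementwise updating is well defined on lower previsions.

\begin{theorem}\label{thm:prev}
Let $\Omega$ be at most countable and $\#\mathcal X\geq3$. An exchangeable and kinematic coherent mechanical rule acts on lower previsions if and only if there is a bounded function $H:\Omega\to[0,\infty)$ such that, with $h(P)=\mathbb E_P(H)$,
\begin{equation}\label{eq:prev}
U_{i\mid x_J}(P)=\frac{P+h(P)\sum_{j\in J}P(\,\cdot\mid E_{x_j})}{1+h(P)\,\#J},
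\end{equation}
and $H$ is a multiple of the indicator of $E_x$ for every cell with $\#E_x\geq2$. Every such $H$ arises from such a rule.
\end{theorem}

There are thus three cases. If states are observed exactly, the rules that learn are the Dirichlet rules with prior sample size $s(P)=1/\mathbb E_P(H)$. If exactly one cell $E$ has several points, the prior sample size must be inversely proportional to $P(E)$. If two cells have several points, then $H=0$ and nothing is learned.

\begin{remark}
In \cite{cg}, the stickiness of the update may be set by a confidence index attached to each prior. When states are observed exactly, our theorems say which indices can serve as the prior sample size in \eqref{eq:dir}. For lower previsions, the reciprocal of the index must be an expectation under the prior. For lower probabilities, the index must be constant.
\end{remark}

\section{Behavior of the updated sets}\label{behavior}
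Under the assumptions of Corollary \ref{cor:idm}, the questions about updated sets raised in \cite{cg} reduce to standard computations for \eqref{eq:dir}. We record the answers. Let $\underline P_n$ and $\overline P_n$ be the lower and upper probabilities after $n$ observations. Following \cite{cg}, a further batch of data causes \emph{contraction} for $A$ if the new probability interval of $A$ is a proper subset of the old one, \emph{dilation} if it is a proper superset, and \emph{sure loss} if the two are disjoint.

\begin{proposition}\label{prop:behavior}
Consider rule \eqref{eq:dir}, a nonempty $\mathcal P\subset\Delta^+$, and an event $A$. Put $d=\overline P_0(A)-\underline P_0(A)$.
\begin{itemize}
\item[(i)] We have $\underline P_n(A)=(s\underline P_0(A)+n_A)/(s+n)$, and \eqref{eq:dir} maps $\core(\underline P_0)$ onto $\core(\underline P_n)$. Every element of the latter is within $s/(s+n)$ of the empirical distribution in total variation.
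\item[(ii)] Let $A$ have relative frequency $f$ in a further batch of $m\geq1$ observations, and let $D$ be the distance from $f$ to $[\underline P_n(A),\overline P_n(A)]$. There is never dilation. There is contraction if and only if $D=0<d$, and sure loss if and only if $D>sd/m$.
\end{itemize}
\end{proposition}

These notions refer to the batch actually observed, so sure loss in this sense is compatible with coherence.

\section{Four examples}\label{examples}
\subsection{Counting successes}
In the surgical example of \cite{dz,cg}, $\Omega=\{0,1\}^3$ and $X$ counts the successes. Two of the four cells have three points. By Theorem \ref{thm:main}(b), no coherent mechanical rule that learns acts on lower probabilities on $\Omega$. By Theorem \ref{thm:prev}, no exchangeable kinematic one acts on lower previsions. An agent who uses such a rule must remember more about $\mathcal P$ than its closed convex hull.

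\subsection{Two states}
Three states are needed in Theorem \ref{thm:main}(a). Let $\Omega=\{0,1\}$ and $I=\mathbb N$. Given $\theta$, let the trials be independent Bernoulli$(\theta)$. Let $\log(\theta/(1-\theta))$ be normal with mean $\eta$ and variance $1$, with $\eta$ chosen so that $\mathbb E(\theta)=P(\{1\})$. This family has monotone likelihood ratios in $\eta$, so every predictive probability of $1$ is a continuous increasing function of $P(\{1\})$. On two states, that is enough for the rule to act on lower probabilities. The mixing law is neither a beta law nor a point mass, so the rule is not of the form \eqref{eq:main}.

\subsection{A fixed order of arrival}
Let $X$ be injective and $0<\beta<1$. Generate trial $n+1$ from $P_n$, where $P_0=P$ and $P_n=\beta P_{n-1}+(1-\beta)\delta_{x_n}$. This defines a coherent mechanical rule. Its updates from trials $1,\ldots,n$ to trial $n+1$ satisfy Definition \ref{def:acts}, but they give different positive weights to different observations. So it matters that Definition \ref{def:acts} allows any trials to be observed first. For an exchangeable rule, the updates in the natural order are all the updates.

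\subsection{A known marginal}
The kinematic assumption is needed in Theorem \ref{thm:prev}. Let $X$ be injective, and fix $B\subsetneq\Omega$ with $\#B\geq2$. Let each trial fall in $B$ independently with probability $P(B)$. Draw the states outside $B$ independently from $P(\cdot\mid B^c)$, and those inside from a P\'olya sequence with parameter $sP(\cdot\mid B)$. The updated mass of $a\notin B$ is $P(\{a\})$, and that of $a\in B$ is
$$\frac{sP(\{a\})+n_{\{a\}}P(B)}{s+n_B}.$$
This exchangeable rule is linear in $P$, so it acts on lower previsions. It is not of the form \eqref{eq:prev}.

\section{Conclusion}\label{concl}
On at most countable spaces with three or more states, we found all coherent mechanical rules for which a lower probability determines its own updates. They are Dirichlet rules on independent groups of trials when states are observed exactly, and they do not learn otherwise. This gives a derivation of the IDM in which exchangeability is a consequence.

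For lower previsions, our classification covers exchangeable kinematic rules with at least three observable values. We have not determined all rules that act on lower previsions, and the last example shows that there are others. That problem remains open, as does the case of uncountable state spaces.

\appendix
\section{Proofs}\label{proofs}
We regard probabilities as functions of the prior. Thus $p_a$ is the function $P\mapsto P(\{a\})$ on $\Delta^+$, and for an update $U$ we write $U[a]$ for the function $P\mapsto U(P)(\{a\})$. If the value of a function at each point of each segment lies between its values at the ends, then the function is monotone on segments. The following lemma is used for both theorems.

\begin{lemma}\label{lem:extend}
Let $T$ be an open convex subset of a plane, and let $\phi:T\to\mathbb R$ be monotone on segments. Let $f$ be a nonconstant ratio of two affine functions, with denominator positive on $T$. If $\phi=f$ on an open set $O$, then $\phi=f$ on the open set $\{R\in T:f(R)\in f(O)\}$.
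\end{lemma}

\begin{proof}
The set $f(O)$ is open. Let $f(R)\in f(O)$, and take $R'\in O$ with $f(R')<f(R)$. Along the segment from $R'$ to $R$, the function $f$ is strictly increasing. So $\phi$ is strictly increasing at the start of this segment, and hence nondecreasing on all of it. This gives $\phi(R)\geq f(R')$. Letting $f(R')$ increase to $f(R)$, we get $\phi(R)\geq f(R)$. The reverse inequality is proved in the same way.
\end{proof}

\subsection{Core-bounded functions}
Call $\phi:\Delta^+\to\mathbb R$ \emph{core-bounded} if
$$\inf_{\mathcal P}\phi\leq\phi(R)\leq\sup_{\mathcal P}\phi$$
whenever $\emptyset\neq\mathcal P\subset\Delta^+$ and $R\in\Delta^+$ is in the core of the lower probability of $\mathcal P$. If a rule acts on lower probabilities, then $P\mapsto U(P)(A)$ is core-bounded for every update $U$ and event $A$. To see this, compare $\mathcal P$ with $\mathcal P\cup\{R\}$ on $A$ and $A^c$. Positive multiples of core-bounded functions are core-bounded.

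\begin{lemma}\label{lem:basic}
Let $\phi$ be core-bounded.
\begin{itemize}
\item[(i)] $\phi$ is continuous and monotone on segments.
\item[(ii)] Let $R\in\Delta^+$, let $F\subset\Omega$ have three points, and let $0<2r<\min_{y\in F}R(\{y\})$. There are distinct $y,z\in F$ such that $\phi$ is constant on $\{R+t(\delta_y-\delta_z):|t|\leq r\}$.
\item[(iii)] If $\phi=Cp_a+C'p_b$ with $a\neq b$ and $C,C'>0$, then $C=C'$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) A segment lies in the core of its two ends, which gives monotonicity. If $P_k\to R$, then $R$ lies in the core of every subsequence. So no subsequence of $\phi(P_k)$ can stay above $\phi(R)+\varepsilon$, or below $\phi(R)-\varepsilon$.

(ii) Consider the signed measures $\nu$ on $F$ with total mass $0$ and $\max_y|\nu_y|=2r$. They form a connected set that is symmetric about $0$. The function $\nu\mapsto\phi(R+\nu)-\phi(R-\nu)$ is continuous and odd, so it vanishes at some $\nu$. Then $\phi$ is constant on the core of $\{R-\nu,R+\nu\}$.

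A signed measure $\mu$ on $F$ with total mass $0$ gives each event the value $0$ or $\pm\mu_y$, where $y$ depends only on the event. So this core contains $R+\mu$ whenever $|\mu_y|\leq|\nu_y|$ for all $y\in F$. At least two of the numbers $|\nu_y|$ are at least $r$, and the claim follows.

(iii) Apply (ii) to a set $F$ containing $a$ and $b$. Since $C,C'>0$, the direction found can only be $\pm(\delta_a-\delta_b)$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $a\neq b$ be states, and put $u=p_a+\alpha$ and $v=p_b+\beta$ with constants $\alpha,\beta\geq0$. Let $\rho:\Delta^+\to(0,\infty)$ be such that $\rho u$ and $\rho v$ are core-bounded. Then either $\rho$ or $\rho uv$ is constant.
\end{lemma}

\begin{proof}
Fix a prior $P$ and a third state $z$. Let $T$ be the open triangle of priors that agree with $P$ outside $\{a,b,z\}$, with coordinates $(u,v)$. The three directions in Lemma \ref{lem:basic}(ii) are those along which $u$, $v$, or $u+v$ is constant.

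\emph{Step 1: the conclusion holds on a disc in $T$.} Take a compact disc in $T$, and an $r$ for which Lemma \ref{lem:basic}(ii) applies at all its points. For each ordered pair of directions, consider the points of the disc at which that lemma holds for $\rho u$ with the first direction and for $\rho v$ with the second. These nine sets are closed and cover the disc, so one has an interior point. On a small open disc we therefore have
$$\rho u=f(L),\qquad \rho v=g(L'),\qquad L,L'\in\{u,v,u+v\},$$
for some positive functions $f,g$. Hence
\begin{equation}\label{eq:log}
\log u-\log v=\log f(L)-\log g(L').
\end{equation}
Suppose that $L,L'\in\{u,u+v\}$. Take successive differences of \eqref{eq:log} with steps $(0,t)$ and $(-t,t)$, for small $t>0$. This removes all functions of $u$ and all functions of $u+v$. It leaves
$$\log(v+2t)-2\log(v+t)+\log v=0,$$
which is false. The case $L,L'\in\{v,u+v\}$ is excluded in the same way.

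Two cases remain. If $(L,L')=(u,v)$, then $\rho=f(u)/u=g(v)/v$ is constant on the disc. If $(L,L')=(v,u)$, then $\rho uv=vf(v)=ug(u)$ is constant there. So $\rho=\rho_0$ on the disc, where $\rho_0$ is either $C$ or $C/(uv)$ for a constant $C>0$.

\emph{Step 2: it holds on $T$.} Let $O$ be the interior of $\{\rho=\rho_0\}$ in $T$. Apply Lemma \ref{lem:extend} to the pairs $(\rho u,\rho_0u)$ and $(\rho v,\rho_0v)$. One of $\rho_0u,\rho_0v$ is a function of $u$, and the other is a function of $v$. So, with any of its points, $O$ contains all points of $T$ that have the same $u$ or the same $v$. Any two points of $T$ are joined by finitely many such moves, so $O=T$.

\emph{Step 3: it holds on $\Delta^+$.} As $z$ varies, all the triangles through $P$ share a segment in direction $\delta_a-\delta_b$, on which $uv$ is not constant. So they all have the same $\rho_0$. It follows that $\rho_0$ is unchanged by a transfer of mass between $a$ and any other state. Finitely many such transfers lead from $P$ to any prior that differs from $P$ at finitely many points: first collect every surplus at $a$, then distribute it. These priors are dense in $\Delta^+$, and $\rho$ is continuous by Lemma \ref{lem:basic}(i). Hence $\rho=\rho_0$ everywhere.
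\end{proof}

\subsection{Lower probabilities}
We write $U_{i\mid x_J,\,j=b}$ for the update whose data are $x_J$ together with the value $b$ at trial $j$. If $X$ is injective, Bayes' rule gives, for distinct $i,j\notin J$,
\begin{equation}\label{eq:bayes}
U_{j\mid x_J}[b]\;U_{i\mid x_J,\,j=b}[a]=U_{i\mid x_J}[a]\;U_{j\mid x_J,\,i=a}[b].
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Independent P\'olya sequences form a coherent mechanical rule with updates \eqref{eq:main}. Under \eqref{eq:main}, the updated probability of $A$ is an increasing affine function of $P(A)$, so the rule acts on lower probabilities. We prove the converse.

\emph{Step 1: every update is affine.} We show by induction on $\#J$ that
\begin{equation}\label{eq:affine}
U_{i\mid x_J}[a]=\frac{p_a+r_i(x_J;a)}{g_i(x_J)},\qquad g_i(x_J)=1+\sum_a r_i(x_J;a),
\end{equation}
where the numbers $r_i(x_J;a)\geq0$ do not depend on the prior, vanish when $a$ does not occur in $x_J$, and are unchanged when a datum different from $a$ is deleted. For $J=\emptyset$ this is Definition \ref{def:rule}(i).

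Let $J\neq\emptyset$ and $U=U_{i\mid x_J}$. Take a state $a$ and a trial $j\in J$ with $b:=x_j\neq a$. Put $J'=J\setminus\{j\}$, $u=p_a+r_i(x_{J'};a)$ and $v=p_b+r_j(x_{J'};b)$, and define $\rho=U[a]/u$. By \eqref{eq:bayes} and the induction hypothesis, $\rho v$ is a positive constant times $U_{j\mid x_{J'},\,i=a}[b]$. So Lemma \ref{lem:two} applies, and gives
\begin{equation}\label{eq:alt}
U[a]=C_au\qquad\text{or}\qquad U[a]=C_a/v,
\end{equation}
for a constant $C_a>0$.

Suppose first that $x_J$ contains two different values. Then \eqref{eq:alt} is available for every $a$, so every $U[a]$ is convex. Their sum is $1$, so each is affine, and the second alternative never occurs. Thus $U[a]=C_a(p_a+r_i(x_{J\setminus\{j\}};a))$ for every $a$ and every $j$ with $x_j\neq a$. Transferring mass between two states in the identity $\sum_aU[a]=1$ shows that all $C_a$ are equal. This proves the claim.

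Suppose next that all the data equal $b$. For $a\neq b$, equation \eqref{eq:bayes} bounds $U[a]$ by a constant times $p_a/v$. Letting $p_a\to0$ with $p_b$ fixed, which is possible as $\#\Omega\geq3$, excludes the second alternative in \eqref{eq:alt}. So $U[a]=C_ap_a$ for all $a\neq b$. Lemma \ref{lem:basic}(iii), applied to the updated probability of a pair of such states, shows that the $C_a$ have a common value $C$. Then $U[b]=Cp_b+1-C$, and letting $p_b\to0$ gives $C\leq1$. This is \eqref{eq:affine} with $r_i(x_J;b)=(1-C)/C$.

\emph{Step 2: each observation has a fixed weight.} Substitute \eqref{eq:affine} in \eqref{eq:bayes} with $a\neq b$. The numerators cancel, and we obtain
\begin{equation}\label{eq:g}
g_j(x_J)\,g_i(x_J,\,j=b)=g_i(x_J)\,g_j(x_J,\,i=a).
\end{equation}
Given $b$ and $b'$, choose $a$ different from both. Then \eqref{eq:g} shows that $g_i(x_J,\,j=b)=g_i(x_J,\,j=b')$. So $g_i(x_J)$ depends on $J$ but not on the values observed. Write it as $1+r_i(J)$.

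Deleting the data different from $a$ shows that $r_i(x_J;a)=r_i(\{j\in J:x_j=a\})$. Taking data equal to $a$ on $B$ and to $b\neq a$ on a disjoint set $B'$, we find $r_i(B\cup B')=r_i(B)+r_i(B')$. With $w_{ij}=r_i(\{j\})$, we conclude that
$$U_{i\mid x_J}(P)=\frac{P+\sum_{j\in J}w_{ij}\delta_{x_j}}{1+\sum_{j\in J}w_{ij}}.$$

\emph{Step 3: the groups.} Equation \eqref{eq:g} with $J=\emptyset$ gives $w_{ij}=w_{ji}$. With $J=\{k\}$ it reads
$$(1+w_{jk})(1+w_{ik}+w_{ij})=(1+w_{ik})(1+w_{jk}+w_{ij}),$$
that is, $w_{ij}(w_{ik}-w_{jk})=0$ for all distinct $i,j,k$. Hence the relation ``$i=j$ or $w_{ij}>0$'' is an equivalence relation, and the weights are constant within each class. Take the classes as groups, and let $1/s_G$ be the common weight in $G$. For a group with one element, $s_G$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
A rule whose updates are the identity acts on lower probabilities. For the converse, we use induction on the number of observations. Fix $x_J$ and distinct $i,j\notin J$, and assume that $U_{i\mid x_J}$ and $U_{j\mid x_J}$ are the identity. Put $V_x=U_{i\mid x_J,\,j=x}$ and $V'_x=U_{j\mid x_J,\,i=x}$. Then
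\begin{equation}\label{eq:total}
\sum_xP(E_x)V_x(P)=P,\qquad P(E_x)\,V_x(P)(E_y)=P(E_y)\,V'_y(P)(E_x).
\end{equation}
We must show that $V_x$ is the identity. Each statement below applies to $V'$ as well.

\emph{Step 1: if $E_x\neq\{a\}$, then $V_x[a]$ is a function of $p_a$.} Let $\phi=V_x[a]$, and let $P,R$ be priors that give the same mass to $a$. Consider $\mathcal P=\{Q\in\Delta^+:\phi(Q)\leq\phi(P)\}$. We have $\phi(P)>0$, while $\phi(Q)\leq Q(\{a\})/Q(E_x)$ by \eqref{eq:total}. Since $E_x$ contains a point other than $a$, the set $\mathcal P$ contains priors arbitrarily close to $\delta_z$ for every $z\neq a$. Its lower probability therefore vanishes on all events except possibly $\Omega$ and $\Omega\setminus\{a\}$. On these two, $R$ agrees with $P\in\mathcal P$. So $R$ is in the core, and $\phi(R)\leq\phi(P)$. Exchanging $P$ and $R$ gives equality.

\emph{Step 2: if the cell of $a$ contains another point $a'$, then $V_x[a]=p_a$ for all $x$.} Step 1 applies for every $x$. In the identity $\sum_xP(E_x)V_x[a]=p_a$, transfer mass from $a'$ to any other cell. No $V_x[a]$ changes, so they are all equal, and hence equal to $p_a$.

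\emph{Step 3: if $E_y=\{a\}$ and $x\neq y$, then $V_x[a]=p_a$.} If $\#E_x\geq2$, this follows from the second identity in \eqref{eq:total} and Step 2 for $V'_y$. If $E_x=\{b\}$, that identity gives $V_x[a]/p_a=V'_y[b]/p_b$. By Step 1, the left side is a function of $p_a$ and the right side is a function of $p_b$. So both equal a constant $C>0$. Since $X$ is not injective, there is a state $c$ to which Step 2 applies. The function $V_x[a]+V_x[c]=Cp_a+p_c$ is core-bounded, so $C=1$ by Lemma \ref{lem:basic}(iii).

Thus $V_x(P)$ and $P$ agree at all states with at most one exception. Both are probability measures, so they are equal.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:idm}]
Trials in different groups are independent under every prior, so there is one group. A P\'olya sequence is exchangeable, and \eqref{eq:dir} multiplies the masses of all unobserved states by the same factor. Finally, $P(A)$ ranges over $(0,1)$ as $P$ ranges over $\Delta^+$.
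\end{proof}

\subsection{Forms}
A \emph{form} is a function $P\mapsto\mathbb E_P(L)$ on $\Delta^+$, where $L:\Omega\to\mathbb R$ is bounded. We use the same letter for both, and write $L(y)$ for the value at a state $y$. Constants are forms. We write $L\propto L'$ for proportionality, and use two elementary facts.

First, every continuous affine function $L$ on $\Delta^+$ is a form. Fix a prior $P_*$. The formula $2L((P_*+R)/2)-L(P_*)$ extends $L$ to a continuous affine function of an arbitrary probability measure $R$. The extension is bounded by continuity at $P_*$, and it is determined by its values at point masses.

Second, products of nonzero forms factor uniquely, up to order and constants. Indeed, finitely many linearly independent forms, extended linearly, map the positive multiples of priors onto a set with nonempty interior. So a homogeneous polynomial identity among them on $\Delta^+$ is an identity of polynomials.

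Call a map $U:\Delta^+\to\Delta^+$ \emph{straight} if $P\mapsto U(P)(A)$ is continuous for each $A$, and $U$ maps each segment $[P_0,P_1]$ into the segment $[U(P_0),U(P_1)]$. Each $U[a]$ is then monotone on segments.

If a rule acts on lower previsions, its updates are straight. To see this, note that adding to $\mathcal P$ a prior $R$ in its closed convex hull does not change the lower prevision. So for every bounded $f$, the number $\mathbb E_{U(R)}(f)$ lies between the infimum and the supremum of $\mathbb E_{U(P)}(f)$ over $\mathcal P$. Convergent sequences give continuity, as in Lemma \ref{lem:basic}(i). Sets with two elements, together with the separation theorem, give the statement about segments.

\begin{lemma}\label{lem:denom}
Let $U$ be straight.
\begin{itemize}
\item[(i)] If $U[a]=p_a/F$ and $U[b]=p_b/F$ for two distinct states and a function $F$, then $F$ is a form.
\item[(ii)] Let $\ell$ be a positive form. If $\ell U[a]$ is a form for some $a$ with $U[a]$ nonconstant, then $\ell U[y]$ is a form for every $y$.
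\end{itemize}
\end{lemma}

\begin{proof}
Let $P_t=(1-t)P_0+tP_1$, and write $U(P_t)=(1-\tau)U(P_0)+\tau U(P_1)$.

(i) If $p_a/p_b$ differs at $P_0$ and $P_1$, comparing coordinates $a$ and $b$ gives $1-\tau=(1-t)F(P_0)/F(P_t)$ and $\tau=tF(P_1)/F(P_t)$. So $F$ is affine on this segment.

(ii) If $U[a]$ differs at $P_0$ and $P_1$, coordinate $a$ gives $\tau=t\ell(P_1)/\ell(P_t)$. So $\ell U$ is affine on this segment.

In both cases the pairs $(P_0,P_1)$ considered are dense, and we conclude by continuity.
\end{proof}

\begin{lemma}\label{lem:three}
Let $u,v,w$ be linearly independent positive forms, and let $F:\Delta^+\to(0,\infty)$ be continuous. If $u/F$, $v/F$ and $w/F$ are monotone on segments, then $F$ is a form.
\end{lemma}

\begin{proof}
Let $T$ be an open triangle spanned by three priors at which the vectors $(u,v,w)$ are linearly independent. Every segment is a limit of sides of such triangles, so it suffices to show that $F$ is affine on $T$. Put $x=u/F$, $y=v/F$, $z=w/F$. These three values determine the point of $T$.

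\emph{Step 1: $F$ is affine on some open subset of $T$.} This is clear if one of $x,y,z$ is constant on an open set, so assume that none is. Their level sets are then convex with empty interior. By the intermediate value theorem, $x$ takes equal values at two opposite points of any circle in $T$, and is constant on the diameter joining them. So each level set of $x$ lies in a line and contains a segment centered at each of its points. Being closed in $T$, it is a whole chord of $T$. These chords are disjoint, so they vary continuously with the point. The same holds for $y$ and $z$.

On a level chord of $x$ we have $(x,y,z)=x\cdot(1,v/u,w/u)$, and $u,v,w$ satisfy a linear relation. So $(x,y,z)$ moves along a straight line in $\mathbb R^3$. Again the same holds for the other two families.

The three chords through a point $R_0$ cannot all coincide. Say those of $x$ and $y$ differ. Then each of $x,y$ is strictly monotone along the chord of the other. Hence, for $(\xi,\eta)$ in a small rectangle around $(x(R_0),y(R_0))$, the chords $\{x=\xi\}$ and $\{y=\eta\}$ meet at exactly one point of $T$. Let $\zeta(\xi,\eta)$ be the value of $z$ there. By the previous paragraph, $\zeta$ is affine in each variable, so
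$$\zeta(\xi,\eta)=c_0+c_1\xi+c_2\eta+c_3\xi\eta.$$
The level chords of $z$ show that $\zeta$ is constant on a nondegenerate segment through each point of the rectangle. If $c_3\neq0$, all level sets of $\zeta$ but one lie on nondegenerate hyperbolas, which contain no segment. So $c_3=0$, and $c_0F=w-c_1u-c_2v$ near $R_0$. Linear independence gives $c_0\neq0$.

\emph{Step 2: $F$ is affine on $T$.} Let $\ell$ be affine and such that the interior $O$ of $\{F=\ell\}$ is nonempty. Put $T'=T\cap\{\ell>0\}$. Two of $u,v,w$, say $u$ and $v$, form with $\ell$ a basis of the affine functions on $T$. Then $(u/\ell,v/\ell)$ maps $T'$ homeomorphically onto an open convex set. Apply Lemma \ref{lem:extend} on $T'$ to the pairs $(u/F,u/\ell)$ and $(v/F,v/\ell)$. With any of its points, $O$ contains all points of $T'$ that have the same $u/\ell$ or the same $v/\ell$. So $O=T'$. As $F$ is continuous and positive, $T'$ has no boundary point in $T$. Hence $O=T$.
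\end{proof}

\subsection{Lower previsions}
For an exchangeable rule, an update depends on the data only through their count vector $\bn=(n_y)$, and we denote it by $U_\bn$. We write $\bn\pm a$ for the result of adding or removing one observation of $a$, and $Nb$ for $N$ observations of $b$. The size of $\bn$ is $|\bn|=\sum_yn_y$. A count vector is \emph{mixed} if it has at least two nonzero entries.

\begin{proposition}\label{prop:exact}
Let $X$ be injective. If an exchangeable and kinematic coherent mechanical rule has straight updates, then there is a form $h\geq0$ such that, for all $\bn$ and $a$,
\begin{equation}\label{eq:polya}
U_\bn[a]=\frac{p_a+n_ah}{1+|\bn|h}.
\end{equation}
\end{proposition}

\begin{proof}
By the kinematic property and Lemma \ref{lem:denom}(i),
\begin{equation}\label{eq:corner}
U_{Nb}[a]=p_a/F_{N,b}\quad\text{for all }a\neq b,\qquad\text{where $F_{N,b}$ is a form.}
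\end{equation}
The identity $p_bU_b[a]=p_aU_a[b]$ shows that $F_{1,b}$ does not depend on $b$. Call it $1+h$. Then $U_b[b]=(p_b+h)/(1+h)>0$, and letting $P\to\delta_y$ with $y\neq b$ gives $h(y)\geq0$. As $b$ is arbitrary, $h\geq0$, and \eqref{eq:polya} holds for $|\bn|\leq1$.

For any count vector $\bn$, put $\lambda_y^\bn=p_y+n_yh$. Every form $L$ has a unique expansion $L=\sum_y\gamma_y\lambda_y^\bn$ with bounded coefficients, namely
$$\gamma_y=L(y)-h(y)\,\frac{\sum_zn_zL(z)}{1+\sum_zn_zh(z)}.$$
We call these the \emph{$\bn$-coordinates} of $L$. In particular, the forms $\lambda_y^\bn$ are linearly independent, and the $\bn$-coordinates of $h$ are nonnegative.

Let $2\leq N<\#I$, and assume \eqref{eq:polya} for all sizes below $N$. For $|\bn|=N-1$ and $a\neq b$, equation \eqref{eq:bayes} becomes
\begin{equation}\label{eq:sym}
\lambda_b^\bn\,U_{\bn+b}[a]=\lambda_a^\bn\,U_{\bn+a}[b].
\end{equation}
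Hence there are positive continuous functions $\ell_\bk$, indexed by the count vectors of size $N+1$, such that
\begin{equation}\label{eq:ell}
U_\bmm[y]=\lambda_y^\bmm/\ell_{\bmm+y}\qquad\text{for all $y$ and all $\bmm$ of size $N$.}
\end{equation}
It suffices to show that $\ell_\bk=1+Nh$ for every mixed $\bk$. The remaining values $U_{Nb}[b]$ are then fixed by normalization.

\emph{Step 1: $\ell_\bk$ is a form for every mixed $\bk$.} If three distinct states $a,b,c$ occur in $\bk$, apply Lemma \ref{lem:three} to $\ell_\bk$ and the forms $\lambda_y^{\bk-a-b-c}$, $y\in\{a,b,c\}$. If $\bk=Nb+a$, use \eqref{eq:corner}.

The remaining case is $\bk=\bn+a+b$, where $\bn$ has support $\{a,b\}$. Write $\lambda_y=\lambda_y^\bn$, and fix a third state $c$. We already know that $\ell=\ell_{\bn+b+c}$ and $\ell'=\ell_{\bn+a+c}$ are forms. By \eqref{eq:sym}, the positive function $U_{\bn+b}[c]=p_c/\ell$ is at most $p_c/\lambda_b$, so it is not constant. Lemma \ref{lem:denom}(ii) shows that $\ell U_{\bn+b}[y]$ is a form for all $y$. Likewise $\ell'U_{\bn+a}[y]$ is a form for all $y$. Thus
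$$\ell_\bk=\lambda_a\ell/L=\lambda_b\ell'/L'$$
for some positive forms $L,L'$.

Suppose that $\ell_\bk$ is not a form. Then $L$ is proportional to neither $\lambda_a$ nor $\ell$. Unique factorization gives $L\propto L'$, and then
\begin{equation}\label{eq:bad}
\ell_{\bn+b+c}\propto\lambda_b^\bn,\qquad \ell_{\bn+a+c}\propto\lambda_a^\bn.
\end{equation}
We claim that $\ell_{\bn+2b}$ is then a form. This is \eqref{eq:corner} if $n_a=1$. If $n_a\geq2$ and the claim failed, then \eqref{eq:bad} with $\bn-a+b$ in place of $\bn$ would give $\ell\propto\lambda_a^{\bn-a}$. This is impossible, since $\ell\propto\lambda_b^\bn=\lambda_b^{\bn-a}$.

So $\ell_{\bn+b+y}$ is a form for every $y\neq a$. For these $y$, the function
$$\lambda_bU_{\bn+b}[y]=\lambda_b\lambda_y^{\bn+b}/\ell_{\bn+b+y}$$
is a form, because $\ell\propto\lambda_b$. It is therefore a positive multiple of $\lambda_b$ or of $\lambda_y^{\bn+b}$, and has nonnegative $\bn$-coordinates. It follows that
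$$M:=\lambda_bU_{\bn+b}[a]=\lambda_b-\sum_{y\neq a}\lambda_bU_{\bn+b}[y]$$
has nonpositive $\bn$-coordinates, except possibly at $b$. By \eqref{eq:sym}, the definition of $M$ is symmetric in $a$ and $b$. So its coordinates are also nonpositive except possibly at $a$. Then $M\leq0$, a contradiction.

\emph{Step 2: the forms $\ell_\bk$, for mixed $\bk$, are all proportional.} Let $\bmm$ be mixed and of size $N$, and let $S$ be the set of $y$ for which $U_\bmm[y]$ is not constant. If $y\notin S$, then $\ell_{\bmm+y}$ is a positive multiple of $\lambda_y^\bmm$. By Lemma \ref{lem:denom}(ii) and unique factorization, the forms $\ell_{\bmm+y}$ with $y\in S$ are proportional to each other. The sum $\sum_{y\in S}U_\bmm[y]$ is constant, so their $\bmm$-coordinates are positive on $S$ and zero elsewhere. In both cases,
\begin{equation}\label{eq:pos}
\text{the $\bmm$-coordinate of $\ell_{\bmm+y}$ at $y$ is positive, for every mixed $\bmm$ and every $y$.}
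\end{equation}

We show that $S=\Omega$. Suppose that $b\notin S$. Take $a\neq b$ occurring in $\bmm$, and put $\bmm'=\bmm-a+b$. Then $\ell_{\bmm'+a}=\ell_{\bmm+b}$ is a positive multiple of $\lambda_b^{\bmm'}-h$, whose $\bmm'$-coordinate at $a$ is nonpositive. By \eqref{eq:pos}, $\bmm'$ is not mixed. So $b\notin S$ forces $\bmm=(N-1)b+a$.

In that case, any third state $c$ belongs to $S$, by what we just proved. Hence $\ell_{\bmm+c}$ is a nonnegative combination of the forms $\lambda_y^\bmm$ with $y\neq b$. The vector $\bmm''=\bmm-b+c$ is mixed. We have $\lambda_c^\bmm=\lambda_c^{\bmm''}-h$, and $\lambda_y^\bmm=\lambda_y^{\bmm''}$ for $y\neq b,c$. So the $\bmm''$-coordinate of $\ell_{\bmm''+b}=\ell_{\bmm+c}$ at $b$ is nonpositive, contradicting \eqref{eq:pos}.

Thus, for each mixed $\bmm$, all the forms $\ell_{\bmm+y}$ are proportional. Changing one observation at a time, we can connect any two vectors $\bk$ that contain the same two distinct states. Since $N+1\geq3$, some $\bk$ contains any three given states. This proves Step 2.

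\emph{Step 3: identification of the common form.} Write $\ell_\bk=\ell/\Gamma_\bk$ for mixed $\bk$, with a positive form $\ell$ and constants $\Gamma_\bk>0$. By \eqref{eq:ell},
\begin{equation}\label{eq:sum}
\ell=\sum_y\Gamma_{\bmm+y}\lambda_y^\bmm\qquad\text{for every mixed $\bmm$ of size $N$.}
\end{equation}
Fix $b$. By \eqref{eq:corner}, $\Gamma:=\Gamma_{Nb+a}$ does not depend on $a\neq b$. For $a,y\neq b$, put $G_{ay}=\Gamma_{(N-1)b+a+y}$, so that $G_{ay}=G_{ya}$. With $\bmm=(N-1)b+a$, equation \eqref{eq:sum} says that
$$L:=\ell-\Gamma\big(p_b+(N-1)h\big)=\sum_{y\neq b}G_{ay}p_y+G_{aa}h\qquad\text{for every }a\neq b.$$
Evaluating at states gives $L(a)=G_{aa}(1+h(a))$ and $G_{ay}=L(y)-G_{aa}h(y)$. The symmetry of $G$ now yields
$$(G_{aa}-G_{yy})\big(1+h(a)+h(y)\big)=0.$$
So all $G_{aa}$, and then all $G_{ay}$, have a common value $G$. Therefore
$$\ell=G(1+Nh)+(\Gamma-G)\big(p_b+(N-1)h\big),$$
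where $G$ and $\Gamma$ may depend on $b$.

If $\ell$ were not proportional to $1+Nh$, the span of these two forms would contain $p_b+(N-1)h$ for every $b$. But any three of the latter are linearly independent, since they are of the form $\lambda_b^\bn$ for one $\bn$. So we may take $\ell=1+Nh=\sum_y\lambda_y^\bmm$. Uniqueness of coordinates in \eqref{eq:sum} gives $\Gamma_\bk=1$ for every mixed $\bk$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prev}]
Suppose that the rule acts on lower previsions, so that its updates are straight. Fix a strictly positive probability measure $\kappa_x$ on each cell, and consider the priors $P=\sum_x\nu(\{x\})\kappa_x$. The laws of $(X(\omega_i))_{i\in I}$ form an exchangeable and kinematic coherent mechanical rule on $\mathcal X$, with prior $\nu$ and straight updates. Proposition \ref{prop:exact} gives the updated probabilities of the cells, and the kinematic property gives the conditional laws within them. Since the $\kappa_x$ are arbitrary, \eqref{eq:prev} holds for some function $h:\Delta^+\to[0,\infty)$.

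Let $U$ be the update after a single observation $x$. For $a\notin E_x$ we have $U[a]=p_a/(1+h)$. Lemma \ref{lem:denom}(i) shows that $h$ is a form, say $h(P)=\mathbb E_P(H)$, and $H\geq0$ because $h\geq0$. By Lemma \ref{lem:denom}(ii), for $a\in E_x$ the function
$$(1+h)U[a]-p_a=h\,p_a/P(E_x)$$
is a form. If $\#E_x\geq2$, then $p_a$ is not proportional to $P(E_x)$. So $h$ is a multiple of $P(E_x)$, as claimed.

Conversely, suppose that \eqref{eq:prev} holds with such an $H$. Then $h(P)P(\cdot\mid E_x)$ is a bounded linear function of $P$ for every $x$. So for every update $U=U_{i\mid x_J}$, bounded $f$, and real $t$, the function
$$P\mapsto\big(1+h(P)\,\#J\big)\big(\mathbb E_{U(P)}(f)-t\big)$$
is a form. The updated lower prevision of $f$ is at least $t$ exactly when this form is nonnegative on $\mathcal P$. That depends only on the lower prevision of $\mathcal P$.

Finally, given $H\neq0$, let $(X(\omega_i))_{i\in I}$ be a P\'olya sequence with parameter $(P\circ X^{-1})/h(P)$. Given this sequence, draw the states independently from $P$ conditioned on the corresponding cells. This is an exchangeable and kinematic coherent mechanical rule with updates \eqref{eq:prev}. For $H=0$, take independent trials.
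\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:behavior}]
(i) Write \eqref{eq:dir} as $cP+(1-c)\widehat Q$, with $c=s/(s+n)$ and $\widehat Q$ the empirical distribution. Taking infima gives the formula. A probability measure $R$ dominates $\underline P_n$ exactly when $(R-(1-c)\widehat Q)/c$ dominates $\underline P_0$. In that case the latter is nonnegative with total mass $1$, so it lies in $\core(\underline P_0)$. This proves the statement about cores, and $d_{TV}(R,\widehat Q)\leq c$ follows.

(ii) Each end $e$ of the interval moves to $((s+n)e+mf)/(s+n+m)$. The width changes from $sd/(s+n)$ to $sd/(s+n+m)$, which excludes dilation. The new interval is contained in the old one exactly when $D=0$, and the inclusion is then proper exactly when $d>0$. The new lower end exceeds the old upper end exactly when $m(f-\overline P_n(A))>sd$. The other side is symmetric.
\end{proof}

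\begin{thebibliography}{99}

\bibitem{aw}
J.~Acz\'el and C.~Wagner.
\newblock A characterization of weighted arithmetic means.
\newblock {\em SIAM Journal on Algebraic and Discrete Methods}, 1:259--260, 1980.

\bibitem{bm}
D.~Blackwell and J.~B. MacQueen.
\newblock Ferguson distributions via P\'olya urn schemes.
\newblock {\em The Annals of Statistics}, 1:353--355, 1973.

\bibitem{cg}
M.~Caprio and R.~Gong.
\newblock Dynamic precise and imprecise probability kinematics.
\newblock arXiv:2110.04382, 2021.

\bibitem{cbd}
G.~de~Cooman, J.~De~Bock, and M.~A. Diniz.
\newblock Coherent predictive inference under exchangeability with imprecise probabilities.
\newblock {\em Journal of Artificial Intelligence Research}, 52:1--95, 2015.

\bibitem{cmq}
G.~de~Cooman, E.~Miranda, and E.~Quaeghebeur.
\newblock Representation insensitivity in immediate prediction under exchangeability.
\newblock {\em International Journal of Approximate Reasoning}, 50:204--216, 2009.

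\bibitem{dy}
P.~Diaconis and D.~Ylvisaker.
\newblock Conjugate priors for exponential families.
\newblock {\em The Annals of Statistics}, 7:269--281, 1979.

\bibitem{dz}
P.~Diaconis and S.~L. Zabell.
\newblock Updating subjective probability.
\newblock {\em Journal of the American Statistical Association}, 77:822--830, 1982.

\bibitem{ft}
D.~Fuchs and S.~Tabachnikov.
\newblock {\em Mathematical Omnibus: Thirty Lectures on Classic Mathematics}.
\newblock American Mathematical Society, 2007.

\bibitem{gm}
R.~Gong and X.-L. Meng.
\newblock Judicious judgment meets unsettling updating: dilation, sure loss, and Simpson's paradox.
\newblock {\em Statistical Science}, 36:169--190, 2021.

\bibitem{gh}
A.~J. Grove and J.~Y. Halpern.
\newblock Updating sets of probabilities.
\newblock In {\em Proceedings of the Fourteenth Conference on Uncertainty in Artificial Intelligence}, 1998. arXiv:0906.4332.

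\bibitem{hp}
B.~Hansen and J.~Pitman.
\newblock Prediction rules for exchangeable sequences related to species sampling.
\newblock {\em Statistics \& Probability Letters}, 46:251--256, 2000.

\bibitem{jaffray}
J.-Y. Jaffray.
\newblock Bayesian updating and belief functions.
\newblock {\em IEEE Transactions on Systems, Man, and Cybernetics}, 22:1144--1152, 1992.

\bibitem{johnson}
W.~E. Johnson.
\newblock Probability: the deductive and inductive problems.
\newblock {\em Mind}, 41:409--423, 1932.

\bibitem{lo}
A.~Y. Lo.
\newblock A characterization of the Dirichlet process.
\newblock {\em Statistics \& Probability Letters}, 12:185--187, 1991.

\bibitem{mcconway}
K.~J. McConway.
\newblock Marginalization and linear opinion pools.
\newblock {\em Journal of the American Statistical Association}, 76:410--414, 1981.

\bibitem{piatti}
A.~Piatti, M.~Zaffalon, F.~Trojani, and M.~Hutter.
\newblock Limits of learning about a categorical latent variable under prior near-ignorance.
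\newblock {\em International Journal of Approximate Reasoning}, 50:597--611, 2009.

\bibitem{qc}
E.~Quaeghebeur and G.~de~Cooman.
\newblock Imprecise probability models for inference in exponential families.
\newblock In {\em Proceedings of the Fourth International Symposium on Imprecise Probabilities and Their Applications}, 2005.

\bibitem{ss}
H.~Sariev and M.~Savov.
\newblock Sufficientness postulates for measure-valued P\'olya urn sequences.
\newblock arXiv:2308.08317, 2023.

\bibitem{walley91}
P.~Walley.
\newblock {\em Statistical Reasoning with Imprecise Probabilities}.
\newblock Chapman and Hall, 1991.

\bibitem{walley96}
P.~Walley.
\newblock Inferences from multinomial data: learning about a bag of marbles.
\newblock {\em Journal of the Royal Statistical Society, Series B}, 58:3--57, 1996.

\bibitem{walley00}
P.~Walley.
\newblock Towards a unified theory of imprecise probability.
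\newblock {\em International Journal of Approximate Reasoning}, 24:125--148, 2000.

\bibitem{wa}
G.~Walter and T.~Augustin.
\newblock Imprecision and prior-data conflict in generalized Bayesian inference.
\newblock {\em Journal of Statistical Theory and Practice}, 3:255--271, 2009.

\bibitem{zabell}
S.~L. Zabell.
\newblock W.~E. Johnson's ``sufficientness'' postulate.
\newblock {\em The Annals of Statistics}, 10:1090--1099, 1982.

\end{thebibliography}

\end{document}
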